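# Tight Exponential Bounds for Algorithmic Reproducibility in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimization algorithm is reproducible if small errors in its oracles change its output only slightly. For smooth convex problems, suitable algorithms amplify such errors by at most a polynomial factor, in any dimension. We prove that for smooth nonconvex problems exponential amplification is unavoidable. Every algorithm that finds $\epsilon$-stationary points can be forced to amplify an error of size $\delta$ by a factor $e^{\Omega(1/\epsilon^2)}$, until two runs are at distance $\Omega(\epsilon)$. The algorithm may use unlimited computation and the same random seed in both runs, and the hard instances have dimension polynomial in the inverse of the relative error. The bound covers inexact gradients, stochastic gradients, and, for algorithms that travel a bounded distance, inexact initialization. Gradient descent matches it up to the constant in the exponent, at the optimal gradient complexity. As a consequence, reproducibility in dimension $d\ge 1/\epsilon^2$ takes $\Theta(\min\{1/\epsilon^2,\log d\})$ bits of gradient precision.

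## 1 Introduction

Training a neural network twice with the same code, data and seed can produce two different models. Summers and Dinneen [19] found that changing one weight by a single floating-point step causes about as much variability as any other source of randomness. Kwok et al. [17] documented a similar butterfly effect early in training. Such experiments concern particular optimizers, so they leave open whether a better optimizer would remove the effect.

Ahn et al. [1] made this question precise. They measure the squared distance between the outputs of two runs whose initial points or gradients carry errors of size $\delta$. For smooth convex problems, they bound it by $\delta^2$ times a polynomial in the inverse accuracy. Zhang, Yang, Karbasi and He [20] then showed that instability can be a removable defect of an algorithm. Nesterov's method amplifies initialization errors exponentially [2], but a regularized version is optimally reproducible and almost as fast.

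Both papers leave the nonconvex case open, and Zhang et al. note that the nonexpansiveness behind their analysis is lost there. The usual analysis of gradient descent (GD) gives a bound that grows exponentially with the number of steps [10]. This raises the main question of the paper: *Is exponential sensitivity a defect of known algorithms, or a property of nonconvex optimization itself?* In the latter case, a second question follows: *How much precision, or how much data, does reproducibility cost?*

### 1.1 Our Contributions

**Table 1.** Dimension-free bounds on the squared distance between two runs, with smoothness and initial gap equal to one and $\delta\le1$. Here $N$ is the number of stochastic gradients. The nonconvex rows apply when the errors are small enough that the bounds are below a small multiple of $\epsilon^2$. The initialization lower-bound is for algorithms that, like GD, travel a distance $\mathrm{poly}(1/\epsilon)$.

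| | Inexact initialization | Inexact gradient | Stochastic gradient |
|---|---|---|---|
| Convex [1, 20] | $O(\delta^2)$ | $O(\delta^2/\epsilon^2)$ | $O(\delta^2/(N\epsilon^2))$ |
| Nonconvex, GD (Thm. 4.1) | $\delta^2e^{O(1/\epsilon^2)}$ | $\delta^2e^{O(1/\epsilon^2)}$ | $\delta^2e^{O(1/\epsilon^2)}/N$ |
| Nonconvex, lower-bound (Thm. 3.1) | $\delta^2e^{\Omega(1/\epsilon^2)}$ | $\delta^2e^{\Omega(1/\epsilon^2)}$ | $\delta^2e^{\Omega(1/\epsilon^2)}/N$ |

First, we prove the lower-bounds in the last row of Table 1. They require no linear-span assumption and, for the deterministic oracles, no limit on the number of queries. The algorithm may return any approximate stationary point, including a saddle point. To our knowledge, these are the first exponential lower-bounds on reproducibility that hold for all algorithms.

Second, we combine them with elementary upper-bounds to determine the cost of reproducibility. In dimension $d\ge1/\epsilon^2$, it is $\Theta(\min\{1/\epsilon^2,\log d\})$ bits of gradient precision. In high dimension it is exponentially many stochastic gradients, whereas stationarity alone takes $O(1/\epsilon^4)$ [8]. We also show that the exponent is governed by the negative curvature of the objective. This identifies how far the regularization approach of [20] extends beyond convexity.

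### 1.2 Related Works

**Related Notions.** *(Reproducibility)* The results of [1, 20] and the recent high-probability bounds of [11] assume convexity. *(Replicability)* Impagliazzo et al. [14] ask two runs with a shared seed to return identical outputs. We adopt their shared seed and their randomized rounding. Exact agreement already has a dimension-dependent cost for mean estimation [12], which is a convex quadratic problem, so lower-bounds for it do not bound the distance between outputs. Approximate versions of replicability are studied in reinforcement learning [16]. *(Stability)* The exponential estimates in [2, 10] concern specific methods.

**Lower-bounds for Stationary Points.** Carmon et al. [5] proved that the $O(1/\epsilon^2)$ gradient complexity of GD is optimal. Like theirs, our hard function is a chain in which each link activates the next. Our links are high-dimensional, and they amplify perturbations instead of hiding coordinates. Smoothing a hard instance by infimal convolution follows Guzmán and Nemirovski [9].

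**Obstructions to Stable Algorithms.** The overlap gap method rules out stable algorithms by following them along a path of correlated instances [7]. Huang and Sellke [13] apply it to stable local optima of spin glasses, and use reversibility to bound from below the probability that every step of the path succeeds. We use a path inequality of this kind, in the spirit of Blakley and Roy [4], together with Ball's Markov type inequality [3]. Our obstruction must cover all approximate stationary points, including those that GD finds quickly.

## 2 Preliminaries in Nonconvex Reproducibility

**Notation.** The norm $\|\cdot\|$ is Euclidean and logarithms are natural. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. A point $x$ is $\epsilon$-stationary if $\|\nabla F(x)\|\le\epsilon$.

**Assumption 2.1.** The function $F:\mathbb R^d\to\mathbb R$ is $\ell$-smooth, and each initial point $x_0$ given to the algorithm satisfies $F(x_0)-\inf F\le\Delta$. We write $\kappa:=\ell\Delta/\epsilon^2$ and assume $\kappa\ge1$.

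We use the three oracles of [1, 20].

**Definition 2.2.** Let $\delta>0$.

- (i) An *inexact initialization oracle* gives each run a starting point within distance $\delta/2$ of a common reference point. Gradients are exact.
- (ii) An *inexact deterministic gradient oracle* is a map $G$ with $\|G(x)-\nabla F(x)\|\le\delta$ for all $x$. The two runs may receive different maps.
- (iii) A *stochastic gradient oracle* uses a fresh sample at each call to return an unbiased estimate of $\nabla F(x)$ with mean squared error at most $\delta^2$.

In (ii) and (iii), both runs start from the same point.

An algorithm is any measurable procedure that knows $\ell,\Delta,\epsilon,\delta,d$ and accesses $F$ through the oracle. It may use private randomness and a random seed shared by the two runs. An *instance* consists of the objective and the oracles of both runs, and is fixed before the seed is drawn.

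**Definition 2.3.** An algorithm is *$(\gamma,p)$-reproducible* if on every instance, with probability at least $p$, its two runs return $\epsilon$-stationary points $\hat x,\hat x'$ with $\|\hat x-\hat x'\|^2\le\gamma$.

Allowing a shared seed strengthens our lower-bounds. It is also necessary for any positive result.

**Proposition 2.4.** Let $d=1$ and $\kappa\ge2800$. Under oracle (ii) with any $\delta>0$, no algorithm without a shared seed is $(\Delta/(2800\ell),0.9)$-reproducible.

Under oracle (i), an algorithm with unlimited queries could discard its starting point. For this oracle only, we therefore consider algorithms of *reach* $D$, meaning that $\|\hat x-x_0\|\le D$ always holds. GD has reach $O(\Delta/\epsilon)$. We define the *relative error* by

$$
\nu:=\begin{cases}
\delta/D & \text{for oracle (i), with reach } D \text{ and } \delta\le\epsilon/\ell\le D,\\
\delta/\epsilon & \text{for oracle (ii)},\\
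\min\{1,\delta/\epsilon\}/\sqrt N & \text{for oracle (iii), with at most } N \text{ calls}.
\end{cases}
$$

## 3 Lower-bounds for Nonconvex Problems

**Theorem 3.1.** There are absolute constants $c,C>0$ such that the following holds for each of the three oracles. If $\kappa\ge C$, $\nu\le1$ and $d\ge C\nu^{-7}$, then no algorithm is $(\gamma,0.01)$-reproducible with

$$
\gamma=\frac{\epsilon^2}{\ell^2}\,\min\{1,\ \nu^2e^{c\kappa}\}.
$$

In particular, an algorithm that finds an $\epsilon$-stationary point with probability $2/3$ has $\mathbb E\|\hat x-\hat x'\|^2\ge0.3\gamma$ on some instance. Under oracle (ii), the bound reads $\gamma=\min\{\epsilon^2,\delta^2e^{c\kappa}\}/\ell^2$. The inexact oracles in its proof are themselves gradients of smooth functions.

**Remark 3.2.** The cap $\epsilon^2/\ell^2$ can be raised by increasing the dimension. Consider oracle (ii) with $\delta\le\epsilon$, and put $\Lambda=\max\{1,C,1/c\}\log(e\ell\Delta/\delta^2)$. Suppose $\kappa\ge\Lambda$ and $d\ge C(\ell\Delta/\delta^2)^{7/2}$. Applying the theorem with the weaker accuracy $\sqrt{\ell\Delta/\Lambda}\ge\epsilon$ gives $\gamma=\Delta/(\ell\Lambda)$. For $\ell=\Delta=1$, the runs then end at constant distance, up to a logarithm.

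### 3.1 A Family of Hard Functions

A first attempt would be to encode an expanding map $\Phi$ by penalties $\|x_k-\Phi(x_{k-1})\|^2$. This fails because the residuals also expand as they propagate backward, so a small gradient does not force them to be small. We instead let each block exert only a weak force on its predecessor and place the amplification inside the blocks. This creates saddle points that mix many possible states. The next block treats each such mixture as a new state, so saddle points are amplified too.

Fix an integer $R$ and set

$$
s=500,\qquad \zeta=\frac1{32R},\qquad \Gamma=s^2\log(32R),\qquad J=\Big\lfloor\frac R{8\Gamma}\Big\rfloor .
$$

Since $J=\Theta(R/\log R)$, we can take $R$ to be an absolute constant so large that

$$
R\ge144,\qquad J\ge16,\qquad \log(64R)\le2J-1,\qquad 4J(R^2+1)\le(J/8)^{13/4}. \tag{1}
$$

The construction has parameters $m,K\in\mathbb N$ and $\rho\ge1$. Let $B\subset\mathbb R^m$ be the centered ball of radius $3\rho$, and let $\mathcal U$ be a $1$-net of $B$ with $|\mathcal U|\le(7\rho)^m$.

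We define finite sets $\mathcal S_0,\dots,\mathcal S_K$ of *atoms*. Each atom $a$ has an *anchor* $u_a\in\mathcal U$ and a *position* $y_a$. Start with $\mathcal S_0=\mathcal U$ and $u_a=y_a=a$. Given $\mathcal S_{k-1}$, Lemma A.1 provides vectors $\phi_b\in\mathbb R^{d_k}$, $b\in\mathcal S_{k-1}$, such that for all $b,b'$,

$$
0\le\langle\phi_b,\phi_{b'}\rangle\le1,\qquad
\big|\langle\phi_b,\phi_{b'}\rangle-e^{-\|y_b-y_{b'}\|^2/s^2}\big|\le\zeta. \tag{2}
$$

A tuple $a=(u;b_1,\dots,b_{R^2})\in\mathcal U\times\mathcal S_{k-1}^{R^2}$ has anchor $u_a=u$, *children* $b_i$, and position $y_a=\frac1R\sum_i\phi_{b_i}$. The set $\mathcal S_k$ consists of the tuples satisfying

$$
\|y_a\|^2\ge R/4\qquad\text{and}\qquad\|u_{b_i}-u_a\|\le2R^2\ \text{ for all } i. \tag{3}
$$

Since $(u_b;b,\dots,b)\in\mathcal S_k$, every point of $\mathcal U$ is an anchor at every level.

Let $h(z)=\sqrt{1+\|z\|^2}$. Define $\psi:\mathbb R\to\mathbb R$ by $\psi(0)=0$ and $\psi'(t)=\min\{8,\max\{13-t,0\}\}$. Thus $\psi$ is nondecreasing, $\psi(t)=8t$ for $t\le5$, and $\psi\le72$. Put

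$$
\begin{aligned}
P_k(v,y,z)&=\max_{b\in\mathcal S_{k-1}}\big\{\psi(\langle z,\phi_b\rangle)-h(y-y_b)-h(v-u_b)\big\},\\
Q_k(v,z)&=\max_{b\in\mathcal S_{k-1}}\big\{R\langle z,\phi_b\rangle-h(v-u_b)\big\}.
\end{aligned}
$$

For each of these functions $f$, let $\hat f(w)=\min_{w'}\{f(w')+2R\|w-w'\|^2\}$, where $w$ collects all its arguments. For $v\in\mathbb R^m$ and $x=(x_1,\dots,x_K)$ with $x_k\in\mathbb R^{d_k}$, define

$$
H(v,x)=\sum_{k=1}^K\Big[\tfrac12\|x_k\|^2-\hat Q_k(v,x_k)-\hat P_k(v,x_{k-1},x_k)\Big],\qquad x_0:=v. \tag{4}
$$

The term $\hat P_k$ gives block $k$ an initial push, and $\hat Q_k$ amplifies it.

**Lemma 3.3.** There is an absolute constant $L\ge1$ such that:

- (a) the function $(w,x)\mapsto H(w/\sqrt K,x)$ is $L$-smooth;
- (b) $H\ge-LK$ everywhere, and $H(v,0)\le LK(1+\operatorname{dist}(v,B))$;
- (c) $m+\sum_kd_k\le L(R^2+1)^K\,m\log(7\rho)$.

The key property is that every approximate stationary point encodes an atom anchored near $v$.

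**Lemma 3.4.** If $v\in B$ and $\|\nabla_xH(v,x)\|\le1$, then for each $k=0,\dots,K$ there is $a\in\mathcal S_k$ with $\|u_a-v\|\le1$ and $\|y_a-x_k\|\le11$.

### 3.2 Atoms Cannot Be Chosen Stably

Given $r>0$, call a pair $(v,z)$ *valid* if some $a\in\mathcal S_K$ satisfies $\|u_a-v\|\le r$ and $\|y_a-z\|\le11$.

**Lemma 3.5.** Let $j\in\mathbb N$, and suppose

$$
m=15j(2J)^K,\qquad t=J^{-K}/j,\qquad \rho\ge10(r+2R^2K)+5\sqrt\Gamma. \tag{5}
$$

Let $V,V'$ be centered jointly Gaussian vectors in $\mathbb R^m$, each with covariance $\rho^2I/m$ and with cross-covariance $e^{-t}\rho^2I/m$. Let $X,X'$ be obtained from $V,V'$ by independent applications of the same randomized map. Then

$$
\mathbb P\big[(V,X)\text{ and }(V',X')\text{ are valid, and }\|X-X'\|^2\le1/j\big]\le e^{-6}.
$$

The inputs $V,V'$ are exponentially close in $K$, and the gap $\Delta$ pays for $K=\Theta(\kappa)$ blocks. Theorem 3.1 follows by showing that each oracle can make the two runs see $V$ and $V'$. The proofs are in Appendix A.

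## 4 Matching Guarantees for Nonconvex Problems

The upper-bounds use standard tools: the growth recursion for GD [10], and random thresholds and rounding [14]. For $\beta>0$, let $\mathrm{Round}(g)$ be the point nearest to $g$ in the grid $\beta(\mathbb Z^d+\omega)$. The shift $\omega$ is uniform in $[0,1]^d$ and is drawn afresh from the shared seed at each call. For $\beta=0$, let $\mathrm{Round}$ be the identity.

> **Algorithm 1: Gradient Descent with a Shared Seed**
>
> **Input:** initial point $x_0$, grid width $\beta\in\{0,\ \epsilon/(4\sqrt d)\}$.
>
> Draw $\theta$ uniformly from $[\epsilon/2,3\epsilon/4]$ using the seed. Set $x_0\leftarrow\mathrm{Round}(\ell x_0)/\ell$.
>
> **For** $t=0,1,\dots$: compute $g_t=\mathrm{Round}(G(x_t))$. If $\|g_t\|\le\theta$, **output** $x_t$. Otherwise set $x_{t+1}=x_t-g_t/(2\ell)$.

### 4.1 The Cost of Reproducibility

**Theorem 4.1.** Suppose the two initial points are at distance at most $\delta_0$, and all gradient errors are at most $\delta\le\epsilon/8$. Let $T=\lceil40\kappa\rceil$ and $E=\ell\delta_0+2\delta$. Algorithm 1 returns an $\epsilon$-stationary point within $T$ oracle calls and has reach $10\Delta/\epsilon$. Moreover:

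- (a) if $\beta=0$, then $\|\hat x-\hat x'\|\le(3/2)^TE/\ell$ with probability at least $1-8(3/2)^TE/\epsilon$;
- (b) if $\beta=\epsilon/(4\sqrt d)$, then $\hat x=\hat x'$ with probability at least $1-4dTE/\epsilon$.

Under oracle (iii) with $N\ge T$ calls, use at most $T$ minibatches of size $\lfloor N/T\rfloor$. The same statements then hold with $20T\delta/\sqrt N$ in place of $\delta$ and an additional failure probability $0.01$.

Part (a) matches Theorem 3.1 up to the constant in the exponent. Its $O(\kappa)$ gradient complexity is optimal in high dimension even with exact gradients [5]. Part (b) shows that the dimension in Theorem 3.1 must grow polynomially in $1/\nu$. Together, these results determine the cost of reproducibility.

**Corollary 4.2.** Let $\delta^*$ be the supremum of the errors $\delta$ for which an $(\epsilon^2/\ell^2,0.9)$-reproducible algorithm exists under oracle (ii). Let $N^*$ be the least number of calls with which such an algorithm exists under oracle (iii) with $\delta=\epsilon$. If $d\ge\kappa$ and $\kappa$ exceeds an absolute constant, then

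$$
\log(\epsilon/\delta^*)=\Theta\big(\min\{\kappa,\log d\}\big),\qquad \log N^*=\Theta\big(\min\{\kappa,\log d\}\big).
$$

At this noise level, $O(\kappa)$ stochastic gradients suffice to find a stationary point [8]. In high dimension, asking two runs to find nearby ones raises the cost to $e^{\Theta(\kappa)}$.

### 4.2 How Far Regularization Helps

A function $F$ is $\mu$-weakly convex if $F+\frac\mu2\|\cdot\|^2$ is convex. Solving regularized subproblems, as in the proximal framework of [20], replaces $\ell$ by $\mu$ in the exponent. No algorithm does better.

**Corollary 4.3.** Restrict Assumption 2.1 to $\mu$-weakly convex functions with $0<\mu\le\ell$, and let $\kappa_\mu=\mu\Delta/\epsilon^2\ge1$. Under oracle (ii), Theorem 3.1 holds with $(\mu,\kappa_\mu)$ in place of $(\ell,\kappa)$. Conversely, for an absolute constant $C'$, if $\delta\le e^{-C'\kappa_\mu}\mu\epsilon/\ell$, then a $(\delta^2e^{C'\kappa_\mu}/\mu^2,0.9)$-reproducible algorithm exists in every dimension.

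## 5 Conclusion

In the worst case, exponential sensitivity is inherent in smooth nonconvex optimization. Regularization, additional computation and a fixed seed cannot remove it, and a polynomial dimension-free guarantee must rely on further structure in the objective.

Several quantitative questions remain. Our constants are far from optimized, and our bounds match only up to the constant in the exponent. For fixed $\kappa$, exact agreement is possible up to dimension of order $1/\nu$, while the lower-bound starts at order $\nu^{-7}$. We have not determined the exact power. It would also be useful to know which properties of neural network losses exclude the mechanism in (4).

## A Lower-bounds in the Nonconvex Case

### A.1 Useful Lemmas

**Lemma A.1.** For any finite family $(y_b)_{b\in\mathcal S}$ in a Euclidean space, there are vectors $\phi_b$ of dimension $O(\zeta^{-2}\log(2|\mathcal S|))$ satisfying (2).

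*Proof.* The Gaussian kernel $k_{bb'}=e^{-\|y_b-y_{b'}\|^2/s^2}$ is positive semidefinite, so it is the Gram matrix of unit vectors. The Johnson–Lindenstrauss lemma [6] gives vectors of the stated dimension whose inner products, including the squared norms, are within $\zeta/2$ of $k_{bb'}$. Append the coordinate $\sqrt{\zeta/2}$ to each vector and divide by $\sqrt{1+\zeta}$. The new inner products lie between $k_{bb'}/(1+\zeta)$ and $(k_{bb'}+\zeta)/(1+\zeta)$, which gives (2). ∎

The next lemma collects standard properties of the Moreau envelope [15].

**Lemma A.2.** Let $f=\max_if_i$ be a finite maximum of $M$-Lipschitz, $M$-smooth functions, and let $\hat f(w)=\min_{w'}\{f(w')+M\|w-w'\|^2\}$. Then $\hat f$ is $2M$-smooth and $f-M/4\le\hat f\le f$. For each $w$, there is $\hat w$ with $\|\hat w-w\|\le1$ such that $\nabla\hat f(w)$ is a convex combination of the gradients $\nabla f_i(\hat w)$ with $f_i(\hat w)=f(\hat w)$.

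*Proof.* The function $g=f+M\|\cdot\|^2$ is $M$-strongly convex, so its conjugate $g^*$ is convex and $(1/M)$-smooth. We have $\hat f(w)=M\|w\|^2-g^*(2Mw)$. Hence $\hat f$ is $2M$-smooth, the minimizer $\hat w=\nabla g^*(2Mw)$ is $2$-Lipschitz in $w$, and $\nabla\hat f(w)=2M(w-\hat w)$.

The relation $2Mw\in\partial g(\hat w)$ and the subdifferential formula for a maximum give the convex combination. In particular, $2M\|w-\hat w\|\le M$. The bounds on $\hat f$ follow from the Lipschitz property of $f$. ∎

The lemma applies to $P_k$ and $Q_k$ with $M=2R$. We call the maximizing indices at $\hat w$ *active*.

**Lemma A.3.** Let $(Z_i)$ be a stationary reversible Markov chain on a standard Borel space. Let $g$ be a bounded measurable map from a measurable set $S$ of states to a Euclidean space. Suppose

$$
\mathbb P\big[Z_0,Z_1\in S,\ \|g(Z_0)-g(Z_1)\|^2\le\gamma\big]=p
$$

for some $\gamma>0$. Then for every $n\in\mathbb N$,

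$$
\mathbb P\big[Z_0,Z_n\in S,\ \|g(Z_0)-g(Z_n)\|^2\le2n\gamma\big]\ge p^{2n}/4.
$$

*Proof.* Assume $p>0$. Let $\mathsf P_i$ be the law of $(Z_0,\dots,Z_i)$, and let $\mathsf Q_1$ be $\mathsf P_1$ conditioned on the first event. The law $\mathsf Q_1$ is symmetric, and its marginal $\mathsf Q_0$ is concentrated on $S$. Let $\mathsf Q_n$ be the law of $n$ steps of the stationary reversible chain whose consecutive pairs have law $\mathsf Q_1$. By the chain rule for relative entropy,

$$
\mathrm{KL}(\mathsf Q_n\|\mathsf P_n)=n\,\mathrm{KL}(\mathsf Q_1\|\mathsf P_1)-(n-1)\,\mathrm{KL}(\mathsf Q_0\|\mathsf P_0)\le n\log(1/p).
$$

The transition operator $A$ of the new chain is a self-adjoint contraction on $L^2(\mathsf Q_0)$. Since $1-\lambda^n\le n(1-\lambda)$ on $[-1,1]$, we obtain, as in [3],

$$
\mathbb E_{\mathsf Q_n}\|g(Z_0)-g(Z_n)\|^2=2\langle g,(I-A^n)g\rangle\le2n\langle g,(I-A)g\rangle\le n\gamma .
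$$

By Markov's inequality, the event $\mathcal E$ in the conclusion has $\mathsf Q_n(\mathcal E)\ge1/2$. Data processing then gives $\mathrm{KL}(\mathsf Q_n\|\mathsf P_n)\ge\frac12\log(1/\mathsf P_n(\mathcal E))-\log2$. Combining the two entropy bounds proves the claim. ∎

### A.2 Properties of the Hard Functions

*Proof of Lemma 3.3.* (a) By Lemma A.2, the $k$-th summand of (4) is $(1+8R)$-smooth in $(v,x_{k-1},x_k)$. With $v=w/\sqrt K$, the linear map sending $(w,x)$ to the list of these $K$ triples has squared operator norm at most $2$. The sum is therefore $(2+16R)$-smooth.

(b) Each summand is at least $\frac12\|x_k\|^2-R\|x_k\|-72\ge-R^2/2-72$. For the upper bound, let $\tau=\operatorname{dist}(v,B)$ and choose $b\in\mathcal S_{k-1}$ with $\|u_b-v\|\le1+\tau$. Then $h(v-u_b)\le2+\tau$. At $x=0$, the term $h(x_{k-1}-y_b)$ is at most $2+\tau$ if $k=1$, and at most $R+1$ otherwise. Each smoothing changes the value by at most $R/2$. Thus each summand is at most $2R+6+3\tau$.

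(c) We have $\log|\mathcal S_k|\le\log|\mathcal U|+R^2\log|\mathcal S_{k-1}|$. By induction, $\log|\mathcal S_k|\le(R^2+1)^km\log(7\rho)$. Apply Lemma A.1 and sum over $k$. ∎

*Proof of Lemma 3.4.* We use induction on $k$. For $k=0$, take a net point within distance $1$ of $v$. Now let $k\ge1$, and let $a\in\mathcal S_{k-1}$ satisfy $\|u_a-v\|\le1$ and $\|y_a-x_{k-1}\|\le11$.

*Step 1: the stationarity equation.* Lemma A.2 gives a point $(\hat v,\hat y,\hat z)$ within distance $1$ of $(v,x_{k-1},x_k)$ for $P_k$. It also gives a point $(\tilde v,\tilde z)$ within distance $1$ of $(v,x_k)$ for $Q_k$. The gradients of $\hat P_k$ and $\hat Q_k$ with respect to $x_k$ are, respectively,

$$
\pi=\sum_b\alpha_b\,\psi'(\langle\hat z,\phi_b\rangle)\,\phi_b,\qquad R\bar\phi=R\sum_b\alpha'_b\,\phi_b,
$$

where $\alpha$ and $\alpha'$ are probability vectors on the corresponding active atoms.

The only other coupling term containing $x_k$ is $\hat P_{k+1}$, present when $k<K$. Its gradient in $x_k$ is a convex combination of gradients of $-h$, so it has norm at most $1$. Since $\|\nabla_{x_k}H\|\le1$,

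$$
x_k=R\bar\phi+\pi+e,\qquad\|\pi\|\le8,\quad\|e\|\le2. \tag{6}
$$

Hence $\|x_k\|\le R+10$. The inner products in (2) and $\psi'$ are nonnegative, so $\langle x_k,\phi_b\rangle\ge-2$ for every $b\in\mathcal S_{k-1}$.

*Step 2: the initial push.* At $(\hat v,\hat y,\hat z)$, the term of $P_k$ indexed by $a$ is at least $\psi(-3)-13-3=-40$. Since $\psi\le72$, every atom $b$ active in $P_k$ satisfies

$$
\|\hat y-y_b\|\le112,\qquad\|\hat v-u_b\|\le112.
$$

By (2), any two such atoms have $\langle\phi_b,\phi_{b'}\rangle\ge e^{-(224/500)^2}-\zeta\ge3/4$.

Suppose all of them had $\langle x_k,\phi_b\rangle<4$. Then $\langle\hat z,\phi_b\rangle<5$, so every factor $\psi'$ in $\pi$ would equal $8$. Equation (6) would give $\langle x_k,\phi_b\rangle\ge8\cdot\frac34-2=4$, a contradiction. Therefore some atom $b^*$ satisfies

$$
\langle x_k,\phi_{b^*}\rangle\ge4,\qquad\|v-u_{b^*}\|\le113.
$$

*Step 3: amplification.* At $(\tilde v,\tilde z)$, the term of $Q_k$ indexed by $b^*$ is at least $3R-115\ge2R$. Every atom $b$ active in $Q_k$ thus has $R\langle\tilde z,\phi_b\rangle-h(\tilde v-u_b)\ge2R$. Using $\|\tilde z\|\le R+11$ and $\|\tilde v-u_a\|\le2$, we get

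$$
\langle x_k,\phi_b\rangle\ge1,\qquad\|u_b-u_a\|\le R^2+9R+2\le2R^2. \tag{7}
$$

Averaging the first inequality with weights $\alpha'$ and using (6) gives $1\le R\|\bar\phi\|^2+10\|\bar\phi\|$. It follows that $R\le(\|R\bar\phi\|+5)^2$, so $\|R\bar\phi\|\ge\sqrt R-5$.

*Step 4: the next atom.* We use Maurey's sampling argument [18]. For $b_1,\dots,b_{R^2}$ drawn independently from $\alpha'$, the vector $y=\frac1R\sum_i\phi_{b_i}$ satisfies $\mathbb E\|y-R\bar\phi\|^2\le1$. Fix a draw with $\|y-R\bar\phi\|\le1$. Then $\|y\|\ge\sqrt R-6\ge\sqrt R/2$. Together with (7), this shows that $(u_a;b_1,\dots,b_{R^2})\in\mathcal S_k$. Its anchor is within distance $1$ of $v$, and $\|y-x_k\|\le11$ by (6). ∎

### A.3 Sensitivity of Atoms

*Proof of Lemma 3.5.* Let $(V_\tau)$ be the stationary Ornstein–Uhlenbeck process with $\mathbb E[V_0V_\tau^\top]=e^{-\tau}\rho^2I/m$. Then $(V,V')$ has the law of $(V_0,V_t)$.

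Put $r_k=r+2R^2(K-k)$. A *level-$k$ labeling* is a randomized map that, on input $v$, either fails or returns $a\in\mathcal S_k$ with $\|u_a-v\|\le r_k$. Apply it independently to $V_0$ and $V_\tau$. Let $p_k(\tau,\gamma)$ be the supremum, over all level-$k$ labelings, of the probability that neither application fails and the two atoms satisfy $\|y_a-y_{a'}\|^2\le\gamma$.

*Step 1: increasing the time.* Write a labeling as a deterministic function of $(v,\omega)$, where $\omega$ is its randomness. With independent $\omega_i$, the sequence $Z_i=(V_{i\tau},\omega_i)$ is a stationary reversible Markov chain. Apply Lemma A.3 with $n=J$, with $S$ the set where the labeling does not fail, and with $g$ the position of the returned atom. Since $2J\Gamma\le R/4$,

$$
p_k(J\tau,R/4)\ge p_k(\tau,\Gamma)^{2J}/4. \tag{8}
$$

*Step 2: decreasing the level.* Let $k\ge1$, and let $a,a'\in\mathcal S_k$ satisfy $\|y_a-y_{a'}\|^2\le R/4$. By (3), $\langle y_a,y_{a'}\rangle\ge R/8$. For independent, uniformly chosen children $b$ of $a$ and $b'$ of $a'$, this means

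$$
\mathbb E\langle\phi_b,\phi_{b'}\rangle\ge\frac1{8R}.
$$

By (2), the inner product is always at most $1$, and it is at most $e^{-\Gamma/s^2}+\zeta=1/(16R)$ when $\|y_b-y_{b'}\|^2>\Gamma$. Hence $\|y_b-y_{b'}\|^2\le\Gamma$ with probability at least $1/(16R)$.

By (3), returning a random child turns a level-$k$ labeling into a level-$(k-1)$ labeling. Therefore

$$
p_{k-1}(\tau,\Gamma)\ge p_k(\tau,R/4)/(16R). \tag{9}
$$

*Step 3: the first level.* At level $0$, positions equal anchors. The event defining $p_0(1,\Gamma)$ thus implies $\|V_0-V_1\|\le2r_0+\sqrt\Gamma\le\rho/5$. The coordinates of $V_0-V_1$ are independent centered Gaussians of variance $2(1-e^{-1})\rho^2/m\ge\rho^2/m$. The Chernoff bound gives

$$
p_0(1,\Gamma)\le\mathbb P[\chi^2_m\le m/25]\le(e/25)^{m/2}\le e^{-m}.
$$

*Step 4: induction.* Let $\lambda_k=-\log p_k(J^{-k},\Gamma)$. Inequalities (8) and (9) give $\lambda_{k-1}\le2J\lambda_k+\log(64R)$. By (1), $\lambda_{k-1}+1\le2J(\lambda_k+1)$. Since $\lambda_0\ge m=15j(2J)^K$,

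$$
p_K(J^{-K},\Gamma)\le e^{1-15j}.
$$

Finally, let $p$ be the probability in the statement of the lemma. Apply Lemma A.3 with $n=j$ to the chain $(V_{it},\omega_i)$, with $g$ the given randomized map and $S$ the set where it produces a valid pair. With probability at least $p^{2j}/4$, its outputs at times $0$ and $jt=J^{-K}$ both form valid pairs and are within distance $\sqrt2$.

Returning the first atom that witnesses validity defines a level-$K$ labeling. On this event, the two positions are within distance $22+\sqrt2\le\sqrt\Gamma$. Thus $p^{2j}\le4e^{1-15j}\le e^{-12j}$, and $p\le e^{-6}$. ∎

### A.4 Proof of Theorem 3.1

#### A.4.1 General Analysis

Rescaling the domain and the objective leaves $\kappa$, $\nu$ and $\gamma\ell^2/\epsilon^2$ unchanged. We may therefore assume $\ell=L$ and $\epsilon=1/3$. For oracles (ii) and (iii), set $D=1$ as a convention, with no restriction on the reach. In all cases, $1/(3L)\le D\le1/\nu$.

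**Parameters.** We take $r=D+1$ and $\rho=C_1KD$. The absolute constant $C_1\ge1$ is chosen so that the last condition in (5) holds for every $K\ge1$. Put

$$
C_2=(6LC_1)^2,\qquad q_k=C_2\nu^{-2}(8/J)^k,\qquad K_0=\Big\lfloor\frac\Delta{3L}\Big\rfloor=\Big\lfloor\frac\kappa{27L^2}\Big\rfloor .
$$

For $C$ large, $K_0\ge1$. Let $K$ be the smaller of $K_0$ and the first integer $k\ge1$ with $q_k\le1$. Let $j=\lceil q_K\rceil$, and define $m$ and $t$ by (5).

First, $\gamma\le1/j$. This is clear if $j=1$. Otherwise $K=K_0$ and $j\le2q_K$. Since $J\ge16$, we get $1/j\ge\nu^22^{K_0}/(2C_2)\ge\nu^2e^{c\kappa}$ for suitable $c$ and $C$.

Second, the construction fits in dimension $d$. Since $q_{K-1}>1$, we have $j\le q_K+q_{K-1}\le Jq_K$. Hence $j(J/8)^K=O(\nu^{-2})$. Also, $\log(7\rho)=O(2^K\nu^{-1/2})$. By Lemma 3.3(c) and (1), the total dimension is

$$
O\Big(j\,[4J(R^2+1)]^K\,\nu^{-1/2}\Big)\le O\Big([j(J/8)^K]^{13/4}\,\nu^{-1/2}\Big)=O(\nu^{-7}).
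$$

The objective does not depend on any remaining coordinates.

Third, let $\sigma^2=\rho^2(1-e^{-t})\le\rho^2t$. Since $t\le\nu^2/(C_28^K)\le\nu^2/(C_2K^3)$,

$$
L\sqrt K\,\sigma\le D\nu/6. \tag{10}
$$

**The random instance.** Draw independently $W\sim\mathcal N(0,e^{-t}\rho^2I/m)$ and $\xi,\xi'\sim\mathcal N(0,I/m)$. Then $V=W+\sigma\xi$ and $V'=W+\sigma\xi'$ have the joint law required in Lemma 3.5. Let $\mathcal T$ be the event

$$
\|W\|,\|V\|,\|V'\|\le2\rho,\qquad\|\xi\|,\|\xi'\|\le2.
$$

The bound $\mathbb P[\chi^2_m>4m]\le e^{-m/2}$ gives $\mathbb P[\mathcal T^c]\le5e^{-m/2}\le e^{-6}$. On $\mathcal T$, Lemma 3.3(a) and (10) imply

$$
\sup_x\|\nabla_xH(V,x)-\nabla_xH(W,x)\|\le D\nu/3, \tag{11}
$$

and the same holds for $V'$.

Let $X,X'$ be the $x_K$-blocks of the two outputs, set to zero if a run does not halt. For each oracle, we construct below a random instance with three properties:

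- (A) It satisfies Assumption 2.1 and Definition 2.2 on an event $\mathcal I\supseteq\mathcal T$, determined by the parameters of the instance.
- (B) For each fixed seed, $X$ and $X'$ are independent applications of the same randomized map to $V$ and $V'$.
- (C) On $\mathcal T$, if both outputs are $\epsilon$-stationary, then $(V,X)$ and $(V',X')$ are valid.

These properties prove the theorem. Let $\mathcal E$ be the event in Definition 2.3. By (B), (C) and Lemma 3.5, $\mathbb P[\mathcal E\cap\mathcal T]\le e^{-6}$ for each seed, and hence on average over the seed. Thus

$$
\mathbb P[\mathcal E\mid\mathcal I]\le\frac{2e^{-6}}{1-e^{-6}}<0.01.
$$

By (A), some fixed admissible instance has $\mathbb P[\mathcal E]<0.01$. In each case below we describe the first run; the second is symmetric.

#### A.4.2 Inexact Initialization Oracle

Use the fixed objective $F(w,x)=H(w/\sqrt K,x)$, the reference point $(\sqrt KW,0)$, and the starting point $(\sqrt KV,0)$. Take $\mathcal I=\mathcal T$.

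On $\mathcal T$, the initialization error is at most $2\sqrt K\sigma\le D\nu/3=\delta/3$. By Lemma 3.3, $F$ is $L$-smooth and the initial gap is at most $2LK\le\Delta$. This gives (A). Property (B) holds because the objective is fixed.

Write the output as $(\sqrt K\hat v,\hat x)$. The reach condition gives $\|\hat v-V\|\le D\le\rho$, so $\hat v\in B$ on $\mathcal T$. If the output is $\epsilon$-stationary, Lemma 3.4 gives $a\in\mathcal S_K$ with $\|y_a-X\|\le11$ and $\|u_a-V\|\le D+1=r$. This proves (C).

#### A.4.3 Inexact Deterministic Gradient Oracle

Use $F=H(W,\cdot)$, the starting point $0$, and the oracle $G=\nabla_xH(V,\cdot)$. Take $\mathcal I=\mathcal T$.

By (11), the gradient error on $\mathcal T$ is at most $\nu/3=\delta$. Together with Lemma 3.3, this gives (A). The oracle depends only on $V$, which gives (B). An $\epsilon$-stationary output satisfies $\|\nabla_xH(V,\hat x)\|\le2/3$, so Lemma 3.4 gives (C).

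#### A.4.4 Stochastic Gradient Oracle

Let $\xi_1,\dots,\xi_N\sim\mathcal N(0,I/m)$ be independent, and realize $\xi$ as $N^{-1/2}\sum_i\xi_i$. Put $Y_i=W+\sqrt N\sigma\xi_i$. Use the objective

$$
F(x)=\mathbb E[H(Y_1,x)\mid W]
$$

and the starting point $0$. The $i$-th oracle call, at a point $x$, returns $\nabla_xH(Y_i,x)$. Take $\mathcal I=\{\|W\|\le2\rho\}$.

The oracle is unbiased, and $F$ is $L$-smooth. By Lemma 3.3(a) and (10),

$$
\mathbb E\big[\|\nabla_xH(Y_i,x)-\nabla_xH(W,x)\|^2\,\big|\,W\big]\le L^2KN\sigma^2\le\min\{\delta,\epsilon\}^2.
$$

The variance is therefore at most $\delta^2$, and $\|\nabla F(x)-\nabla_xH(W,x)\|\le1/3$ for all $x$. Since $\sqrt N\sigma\le1$, Lemma 3.3(b) bounds the initial gap on $\mathcal I$ by $3LK\le\Delta$. This gives (A).

The mean of the $Y_i$ is $V$. The Gaussian residuals $(Y_i-V)_{i\le N}$ are jointly independent of $W$, $V$ and the samples of the other run. They can thus be regarded as private randomness of a map applied to $V$, which gives (B).

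Finally, on $\mathcal T$, an $\epsilon$-stationary output satisfies $\|\nabla_xH(V,\hat x)\|\le\frac13+\frac13+\frac13$ by the preceding bound and (11). Lemma 3.4 gives (C). This completes the proof of Theorem 3.1. ∎

## B Upper-bounds in the Nonconvex Case

### B.1 Guarantees of Gradient Descent

*Proof of Theorem 4.1.* We first prove convergence. Rounding moves a vector by at most $\beta\sqrt d/2\le\epsilon/8$, so it moves the initial point by at most $\epsilon/(8\ell)$. Since $\|\nabla F(x_0)\|\le\sqrt{2\ell\Delta}$ and $\kappa\ge1$, the gap after rounding is at most $1.2\Delta$.

We have $\|g_t-\nabla F(x_t)\|\le\epsilon/4$, so any output is $\epsilon$-stationary. If the algorithm takes a step, then $\|g_t\|>\epsilon/2$ and hence $\langle\nabla F(x_t),g_t\rangle\ge\|g_t\|^2/2$. Smoothness gives

$$
F(x_t)-F(x_{t+1})\ge\frac{\|g_t\|^2}{8\ell}\ge\max\Big\{\frac{\epsilon^2}{32\ell},\ \frac\epsilon8\|x_{t+1}-x_t\|\Big\}.
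$$

There are thus at most $38.4\kappa+1\le T$ calls. The distance traveled is at most $9.6\Delta/\epsilon+\epsilon/(8\ell)\le10\Delta/\epsilon$.

For (a), consider the two trajectories without the stopping rule. They do not depend on $\theta$. Let $e_t=\ell\|x_t-x_t'\|+2\delta$. Then $\|g_t-g_t'\|\le e_t$ and $e_{t+1}\le\frac32e_t$, so $e_t\le(3/2)^tE$. The runs stop at different times only if $\theta$ lies between $\|g_t\|$ and $\|g_t'\|$ for some $t<T$. This has probability at most $(4/\epsilon)\sum_{t<T}e_t\le8(3/2)^TE/\epsilon$. If they stop together, the outputs are within distance $(3/2)^TE/\ell$.

For (b), a union bound over coordinates shows that a fresh grid separates $g$ and $g'$ with probability at most $\|g-g'\|_1/\beta\le4d\|g-g'\|/\epsilon$. The inputs of the first rounding differ by at most $\ell\delta_0$. While the runs agree, the inputs of each later rounding differ by at most $2\delta$. Summing over the calls proves (b).

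These arguments also apply when $G$ changes with the iteration, independently of the seed. Under oracle (iii), each minibatch has mean squared error at most $2T\delta^2/N$. By Markov's inequality, all of the at most $2T$ minibatch errors are bounded by $20T\delta/\sqrt N$, except with probability $0.01$. Truncate the errors at this level, condition on the samples, and apply the deterministic result. ∎

*Proof of Corollary 4.2.* Let $\nu_0=\max\{e^{-c\kappa/2},(C/d)^{1/7}\}$. Theorem 3.1 gives $\delta^*\le\nu_0\epsilon$ and $N^*>\nu_0^{-2}$. Moreover, $\log(1/\nu_0)=\Omega(\min\{\kappa,\log d\})$.

Conversely, let $\nu_1=\max\{(2/3)^T/200,\ 1/(100dT)\}$. With gradient errors at most $\nu_1\epsilon$, one of the two parts of Theorem 4.1 gives distance at most $\epsilon/\ell$ with probability at least $0.92$. Hence $\delta^*\ge\nu_1\epsilon$ and $N^*\le\lceil(20T/\nu_1)^2\rceil$. Since $d\ge\kappa$, we have $\log(T/\nu_1)=O(\min\{\kappa,\log d\})$. ∎

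### B.2 Weakly Convex Problems

*Proof of Corollary 4.3.* Every $\mu$-smooth function is $\ell$-smooth and $\mu$-weakly convex, which gives the lower-bound.

For the upper-bound, let $\hat F(x)=\min_z\{F(z)+\mu\|z-x\|^2\}$, with minimizer $z^*(x)$. The conjugacy argument in Lemma A.2 shows that $\hat F$ is $2\mu$-smooth, $z^*$ is $2$-Lipschitz, and

$$
\nabla\hat F(x)=2\mu(x-z^*(x))=\nabla F(z^*(x)).
$$

Since $\inf F\le\hat F\le F$, the initial gap of $\hat F$ is at most $\Delta$.

The inner problem is $\mu$-strongly convex and $3\ell$-smooth. An inexact gradient step of size $1/(3\ell)$ multiplies the distance to $z^*(x)$ by at most $1-\mu/(3\ell)$ and adds at most $\delta/(3\ell)$. Starting from $x$, the initial distance is at most $(\|G(x)\|+\delta)/\mu$. A computable number of steps therefore gives $z(x)$ with $\|z(x)-z^*(x)\|\le2\delta/\mu$. Thus $2\mu(x-z(x))$ is a $4\delta$-inexact gradient of $\hat F$.

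Run Algorithm 1 on $\hat F$ with $\beta=0$ and accuracy $\epsilon/2$, and return $z(\hat x)$. Its gradient norm is at most $\epsilon/2+2\ell\delta/\mu\le\epsilon$. The two returned points are within distance $2\|\hat x-\hat x'\|+4\delta/\mu$. Theorem 4.1(a), with $T=\lceil320\kappa_\mu\rceil$, completes the proof for $C'$ large. ∎

## C Necessity of a Shared Seed

*Proof of Proposition 2.4.* Rescale so that $\ell=\epsilon=1$. Let $a=\sqrt{\Delta/7}\ge20$ and $r=a/20$, so that $r^2=\Delta/2800$. Define

$$
\chi(x)=\begin{cases}x+2a,&x\le-a,\\-x,&|x|\le a,\\x-2a,&x\ge a,\end{cases}
\qquad F_v(x)=\int_0^x\chi(z)\,dz-vx .
$$

For $|v|\le2a$, the function $F_v$ is $1$-smooth and $F_v(0)-\inf F_v\le7a^2=\Delta$.

Suppose an algorithm without a shared seed is $(r^2,0.9)$-reproducible. Its two runs with the exact oracle $F_v'$ are independent and identically distributed. Conditioning on one of them gives a point $c_v$ with $|\chi(c_v)-v|\le1$ such that the output is within distance $r$ of $c_v$ with probability at least $0.9$.

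If $|v-v'|\le\delta$, then $F_{v'}'$ is an admissible oracle for $F_v$. The outputs for the two oracles are then within distance $r$ with probability at least $0.9$. A union bound gives $|c_v-c_{v'}|\le3r$.

Now let $v$ increase from $-2a$ to $2a$ in finitely many steps of size at most $\delta$. Stationarity gives $c_{-2a}<-a$ and $c_{2a}>a$. At the last step with $c_v\le-a$, we have $c_v\ge-a-3r$, and hence $v\ge a-3r-1>0$. At the first later step with $c_v\ge a$, we have $c_v\le a+3r$, and hence $v\le-a+3r+1<0$. This contradicts the fact that $v$ increases. ∎
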